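\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newcommand{\la}{\lambda}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}
\newtheorem{Teo}{Theorem}[section]
\newtheorem{Lem}[Teo]{Lemma}
\newtheorem{Prop}[Teo]{Proposition}
\newtheorem{Cor}[Teo]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Teo]{Definition}
\newtheorem{Rem}[Teo]{Remark}
\newtheorem{Exa}[Teo]{Example}

\title{Division by two in structured companion $\ell$-ifications\\ of matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known symmetric, Hermitian, and alternating companion $\ell$-ifications of matrix polynomials of grade $k=(2d+1)\ell$ come from a symmetrization that divides by two. We ask whether this division can be avoided. Over a field of characteristic two, consider the symmetric $\ell$-ifications that depend polynomially on the entries of a symmetric $n\times n$ matrix polynomial of grade $k>\ell$, and are valid for all such polynomials over the algebraic closure. We prove that their smallest size is exactly $n+2\lceil ne/h\rceil$, where $e=\lceil (k-\ell)/2\rceil$ and $h=\lceil \ell/2\rceil$, and that strong ones exist only for $\ell=1$ and $k$ odd. We then show that, for $n\ge2$ and $1<\ell<k=(2d+1)\ell$, there is a $\star$-(skew-)symmetric or $\star$-alternating generalized companion $\ell$-ification with coefficients in a subring $R$ of $\CC$, and preserving the determinant up to a unit of $R$, if and only if $\theta+\theta^\star=1$ has a solution in $R$. In particular, Hermitian ones exist over the Eisenstein integers but not over the Gaussian integers. Finally, we prove that the obstruction is not spectral: over a perfect field of characteristic two with more than $\ell$ elements, each individual symmetric matrix polynomial of grade $(2d+1)\ell$ has a symmetric strong $\ell$-ification.
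\end{abstract}

\section{Introduction}

The eigenstructure of a matrix polynomial
\begin{equation}\label{mpoly}
P(\la)=\sum_{j=0}^k\la^jP_j,\qquad P_0,\dots,P_k\in\FF^{n\times n},
\end{equation}
over a field $\FF$ is usually obtained from a larger matrix polynomial of smaller grade $\ell$, called a \emph{(strong) $\ell$-ification} of $P(\la)$ (see Definition \ref{deflif}). The most convenient $\ell$-ifications are the \emph{companion} ones, which are given by a single formula for all polynomials of a given size and grade. When $P(\la)$ is (skew-)symmetric, (skew-)Hermitian, alternating, or (anti-)palindromic, one also wants the formula to keep this structure.

For odd $k$ this can be done with $\ell=1$ \cite{AV04,DPVstruct}. For even $k$ there are spectral obstructions to structured companion pencils \cite[Ths.~7.20 and 7.21]{DDM14}, and they are one of the motivations for the study of $\ell$-ifications with $\ell>1$ \cite{DDM14,DPV19,HLS11}. The closest work to ours is that of De Ter\'an, Hernando, and P\'erez \cite{DHP}, who constructed structured companion $\ell$-ifications for all the structures above whenever $k=(2d+1)\ell$. For instance, their family contains the symmetric strong quadratification
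\begin{equation}\label{sextic}
\begin{bmatrix}
P_0+\la P_1+\la^2P_2&\tfrac12\la P_3&\la^2I_n\\[2pt]
\tfrac12\la P_3&P_4+\la P_5+\la^2P_6&-I_n\\[2pt]
\la^2I_n&-I_n&0
\end{bmatrix}
\end{equation}
of a symmetric sextic (we order the blocks by increasing powers of $\la$).

The ground field in \cite{DHP} is said to be arbitrary, but the main construction \cite[Th.~4.6]{DHP} averages a matrix polynomial with its adjoint, so it tacitly needs $2$ to be invertible. For pencils, and for the palindromic structures, the factor $\frac12$ disappears after a suitable choice of the blocks. In \eqref{sextic} it does not. This suggests three questions which, as far as we know, have not been considered before.
\begin{enumerate}[(Q1)]
\item Is there a symmetric companion $\ell$-ification with $1<\ell<k$ in characteristic two? If not, how much larger must a symmetric formula be?
\item Over which subrings of $\CC$ can a structured companion $\ell$-ification be written?
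\item If there is an obstruction, is it caused, as for pencils of even grade, by some polynomial that has no structured strong $\ell$-ification at all?
\end{enumerate}
It is easy to see that halves cannot be avoided in the particular pattern \eqref{sextic}. The difficulty is that a \emph{generalized} companion $\ell$-ification may contain arbitrary polynomials in $P_0,\dots,P_k$, in arbitrary positions. This freedom does matter: by \cite[Sec.~5]{DHP}, palindromic quartics have no structured companion quadratification, but they have a generalized one, adapted from \cite{HLS11}, which contains the product $P_0P_4$.

In this paper we answer the three questions, with no restriction on the degree of the formulas in the coefficients of $P(\la)$. Regarding (Q1), Theorem \ref{main} states that, in characteristic two, the smallest size of a symmetric polynomial formula that is an $\ell$-ification of every symmetric $P(\la)$ over $\overline\FF$ is
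\begin{equation}\label{size}
n+2\left\lceil\frac{ne}{h}\right\rceil,\qquad\text{where}\quad e:=\left\lceil\frac{k-\ell}{2}\right\rceil,\quad h:=\left\lceil\frac{\ell}{2}\right\rceil .
\end{equation}
For $k=(2d+1)\ell$ and $\ell$ even, this is $(4d+1)n$ instead of the $(2d+1)n$ of \cite{DHP}. No such formula is strong when $1<\ell<k$, so the main theorem of \cite{DHP} has no substitute in characteristic two. Regarding (Q2), Theorem \ref{rings} shows that, for $n\geq2$ and $1<\ell<k=(2d+1)\ell$, what the non-palindromic structures need is not the number $\frac12$ but a solution of $\theta+\theta^\star=1$ in the ring. (Here the formula must preserve the determinant up to a unit, since otherwise one could just clear denominators.) The answer to (Q3) is negative for $k=(2d+1)\ell$ over perfect fields with more than $\ell$ elements (Theorem \ref{pointwise}). Thus, over an algebraically closed field of characteristic two, each symmetric polynomial of such a grade has a symmetric strong $\ell$-ification, but for $1<\ell<k$ no polynomial formula produces one.

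The lower bounds come from Lemma \ref{key}. It says that, in characteristic two, the diagonal of a symmetric matrix whose determinant has small degree can move in only about half of the available directions. That symmetric determinants are special in characteristic two is well known. Grenet, Monteil, and Thomass\'e \cite{GMT13} proved that some polynomials have no symmetric determinantal representation whose entries are variables or constants. Related obstructions for realizations of rational matrices appear in \cite{EOW25} and, by means of derivations, in \cite{SW26}. Those works decide whether a representation with linear entries exists at some size. In our problem representations always exist, the entries are nonlinear, and the issue is the size. The proof of Lemma \ref{key} uses the classical reduction of symmetric matrices \cite{Albert}, together with logarithmic derivatives of the pivots, an idea that we borrow from the theory of bilinear forms in characteristic two \cite{Kato}. All our constructions are block minimal bases polynomials in the sense of \cite{DPV19}.

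The paper is organized as follows. Section \ref{prelim} contains the definitions and the results on minimal bases that we use. In Section \ref{lower} we prove the lower bound, and in Section \ref{upper} we show that it is attained. Section \ref{secrings} deals with subrings of $\CC$, and Section \ref{secpoint} with individual polynomials. Section \ref{concl} collects the conclusions and some open problems.

\section{Preliminaries}\label{prelim}

Throughout, $k>\ell\ge1$, the integers $e$ and $h$ are those in \eqref{size}, and $\overline\FF$ is the algebraic closure of $\FF$. We write $\FF_j[\la]$ for the space of polynomials of degree at most $j$. A matrix polynomial $Q(\la)$ has \emph{grade} $g$ if its degree is at most $g$, and then $\rev_gQ(\la):=\la^gQ(1/\la)$.

\begin{Def}[{\cite[Def.~3.3]{DDM14}}]\label{deflif}
An $s\times s$ matrix polynomial $L(\la)$ of grade $\ell$ is an \emph{$\ell$-ification} of \eqref{mpoly} if it is unimodularly equivalent to $I_{s-n}\oplus P(\la)$. It is \emph{strong} if, in addition, $\rev_\ell L(\la)$ is an $\ell$-ification of $\rev_kP(\la)$.
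\end{Def}

\begin{Def}\label{template}
A \emph{symmetric template} over $\FF$, of grade $\ell$ and size $s$, for $n\times n$ matrix polynomials of grade $k$ is a symmetric $s\times s$ matrix polynomial $L_P(\la)$ of grade $\ell$ such that:
\begin{enumerate}[(a)]
\item the entries of its coefficients are polynomials over $\FF$ in the entries of $P_0,\dots,P_k$, and
\item $L_P(\la)$ is an $\ell$-ification of $P(\la)$ for every symmetric $P(\la)$ of grade $k$ over $\overline\FF$.
\end{enumerate}
The template is \emph{strong} if the $\ell$-ification in (b) is always strong. It is a \emph{block template} if its coefficients are partitioned into $n\times n$ blocks that are polynomials over $\FF$ in the matrices $P_0,\dots,P_k$.
\end{Def}

The symmetric generalized companion $\ell$-ifications of \cite[Def.~2.3]{DHP} are strong block templates, provided that they remain valid over $\overline\FF$. We explain in Remark \ref{finite} why this proviso is needed.

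Our lower bounds use only what a template does on diagonal polynomials. Given a nonempty set $J\subseteq\{0,\dots,k\}$, let $x=(x_{ij})$, with $1\le i\le n$ and $j\in J$, be indeterminates, and set $p_i:=\sum_{j\in J}x_{ij}\la^j$. We say that a symmetric matrix $S\in\FF[x,\la]^{s\times s}$ is \emph{$J$-admissible} if
\begin{equation}\label{adm}
\det S=c\,p_1\cdots p_n\ \text{ for some } 0\ne c\in\FF,\qquad\text{and}\qquad \rank_{\FF(\la)}S(0,\la)\le s-n .
\end{equation}

\begin{Lem}\label{diagonal}
Let $L_P(\la)$ be a symmetric template of size $s$, and let $J=\{0,\dots,k\}$. Then $S:=L_{\diag(p_1,\dots,p_n)}$ is $J$-admissible. If the template is strong, then $s\ell=nk$.
\end{Lem}

\begin{proof}
The rank condition is Definition \ref{template}-(b) for $P=0$. For each value of $x$ over $\overline\FF$ we have $\det S=\gamma(x)p_1\cdots p_n$, with $\gamma(x)$ a nonzero scalar. Hence $\det S$ vanishes on the zeros of the distinct irreducible polynomials $p_i\in\overline\FF[x,\la]$, and $\det S=g\,p_1\cdots p_n$ for some polynomial $g$. Let $X$ be the set of those $x$ for which some $p_i$ is the zero polynomial in $\la$. Outside $X$ we have $g(x,\la)=\gamma(x)$. Therefore $g$ does not depend on $\la$, and its zeros lie in $X$. Since $X$ has codimension $k+1\ge2$, the polynomial $g$ is a nonzero constant $c$, which belongs to $\FF$ because it is a coefficient of $\det S$. Finally, $\det\rev_\ell S=c\la^{s\ell-nk}\prod_i\rev_kp_i$, so a strong template must have $s\ell=nk$.
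\end{proof}

\subsection{Dual minimal bases}

A matrix polynomial is a \emph{minimal basis} if it has full row rank at every $\la_0\in\overline\FF$ and the matrix formed by the leading coefficients of its rows also has full row rank. Two minimal bases $K(\la)$ and $N(\la)$, of sizes $m\times(n+m)$ and $n\times(n+m)$, are \emph{dual} if $KN^\top=0$. Every minimal basis has a dual one, and their row degrees have the same sum \cite{Forney}. Conversely, over any field, two lists of nonnegative integers with the same sum are the row degrees of some dual minimal bases \cite[Th.~6.1]{zigzag}. For example, if
\[
K_m(\mu):=\begin{bmatrix}\mu&-1&&\\&\ddots&\ddots&\\&&\mu&-1\end{bmatrix}\in\FF[\mu]^{m\times(m+1)},\qquad
\Lambda_m(\mu):=\begin{bmatrix}1&\mu&\cdots&\mu^m\end{bmatrix}^\top,
\]
then $K_m(\la^t)\otimes I_n$ and $\Lambda_m^\top(\la^t)\otimes I_n$ are dual minimal bases, with row degrees $t$ and $mt$.

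\begin{Teo}[{\cite[Ths.~4.2 and 6.2]{DPV19}}, {\cite[Th.~3.2]{DHP}}]\label{bmb}
For $i=1,2$, let $K^{(i)}$ and $N^{(i)}$ be dual minimal bases, and assume that
\[
L(\la)=\begin{bmatrix}M&(K^{(2)})^\top\\K^{(1)}&0\end{bmatrix}
\]
has grade $\ell$. Then $L(\la)$ is an $\ell$-ification of $Q:=N^{(2)}M(N^{(1)})^\top$. If all rows of $K^{(1)},K^{(2)}$ have degree $\ell$ and all rows of $N^{(1)},N^{(2)}$ have degree $e$, then it is a strong $\ell$-ification of $Q$, taken with grade $\ell+2e$, and its minimal indices are those of $Q$ increased by $e$.
\end{Teo}

The following fact is standard.

\begin{Lem}\label{onto}
Let $K$ and $N$ be dual minimal bases of sizes $m\times(n+m)$ and $n\times(n+m)$. Assume that all rows of $N$ have degree $e$, and that the rows of $K$ have degrees $\epsilon_1,\dots,\epsilon_m\le j+1$. Then $v\mapsto Nv$ maps $\FF_j[\la]^{n+m}$ onto $\FF_{j+e}[\la]^n$.
\end{Lem}

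\begin{proof}
Since $K$ is a minimal basis, the kernel consists of the vectors $K^\top y$ with $y$ polynomial and $\deg y_i\le j-\epsilon_i$ \cite{Forney}. Its dimension is $\sum_i(j+1-\epsilon_i)=m(j+1)-ne$. So the image has dimension $n(j+e+1)$.
\end{proof}

\subsection{Structured matrix polynomials}\label{structures}

Let $\star$ be either the transpose $\top$ or, over $\CC$, the conjugate transpose $*$. It acts on the coefficients of a matrix polynomial, and not on $\la$. For $Q(\la)$ of grade $g$, let $Q^\dagger(\la)$ denote one of
\begin{equation}\label{dagger}
\text{(i) } Q^\star(\la),\qquad \text{(ii) } Q^\star(-\la),\qquad \text{(iii) } \rev_gQ^\star(\la).
\end{equation}
The structures that we consider are given by $P^\dagger=\sigma P$, with $\sigma=\pm1$. For $\sigma=1$ and $\sigma=-1$, respectively, $P(\la)$ is called \emph{$\star$-symmetric} and \emph{$\star$-skew-symmetric} in case (i), \emph{$\star$-even} and \emph{$\star$-odd} (together, \emph{$\star$-alternating}) in case (ii), and \emph{$\star$-palindromic} and \emph{$\star$-anti-palindromic} in case (iii). \emph{Hermitian} means $*$-symmetric.

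\section{A lower bound in characteristic two}\label{lower}

In this section $\FF$ has characteristic two. For a matrix $A$, we denote by $A^{[2]}$ the matrix whose entries are the squares of those of $A$. Since squaring is a ring homomorphism, $(AB)^{[2]}=A^{[2]}B^{[2]}$ and $\det A^{[2]}=(\det A)^2$. Moreover, every derivation annihilates $A^{[2]}$.

The next lemma is the main tool of the paper. Note that it puts no bound on the degrees of the entries.

\begin{Lem}\label{key}
Let $x=(x_1,\dots,x_\nu)$, and let $S\in\FF[x,\la]^{s\times s}$ be symmetric and nonsingular. Let $\delta$ be the total degree of $\det S$ in $x$, and let $w$ be the column vector of the diagonal entries of $S$. Then the vectors
\begin{equation}\label{derivs}
\frac{\partial w}{\partial x_a},\qquad\frac{\partial^2w}{\partial\la\,\partial x_a},\qquad a=1,\dots,\nu,
\end{equation}
span a space of dimension at most $(s+\delta)/2$ over $\FF(x,\la)$.
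\end{Lem}

\begin{proof}
Let $\Gamma$ be the matrix whose columns are the vectors \eqref{derivs}, and set
\[
T:=\Gamma^\top\big(S^{[2]}\big)^{-1}\Gamma .
\]
By Sylvester's rank inequality, $\rank T\ge2\rank\Gamma-s$. So it suffices to prove that $\rank T\le\delta$.

We apply symmetric Gaussian elimination to $S$ over $\FF(x,\la)$ for as long as there is a nonzero diagonal pivot. This gives $S=U^\top GU$, with $U$ invertible and $G=\diag(g_1,\dots,g_q)\oplus Z$, where $g_i\neq0$ and $Z$ is symmetric with zero diagonal. In the expression for a diagonal entry of $U^\top GU$, the off-diagonal entries of $G$ cancel in pairs. Hence
\[
w=\big(U^{[2]}\big)^\top\begin{bmatrix}g_1&\cdots&g_q&0&\cdots&0\end{bmatrix}^\top,\qquad
S^{[2]}=\big(U^{[2]}\big)^\top G^{[2]}U^{[2]} .
\]
Let $D$ and $D'$ be two of the differential operators in \eqref{derivs}. They commute with multiplication by $(U^{[2]})^\top$, so the corresponding entry of $T$ is
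\begin{equation}\label{logder}
(Dw)^\top\big(S^{[2]}\big)^{-1}(D'w)=\sum_{i=1}^q\frac{Dg_i}{g_i}\cdot\frac{D'g_i}{g_i}.
\end{equation}
Define the degree of a rational function as the total degree in $x$ of its numerator minus that of its denominator. The operator $\partial/\partial x_a$ lowers the degree by at least one, and $\partial/\partial\la$ does not raise it. By \eqref{logder}, every entry of $T$ has degree at most $-2$.

Now let $\mu\ne0$ be a $\rho\times\rho$ minor of $T$, so that $\deg\mu\le-2\rho$. We have $\mu=\det\big(\Gamma_1^\top(S^{[2]})^{-1}\Gamma_2\big)$, where each of $\Gamma_1,\Gamma_2$ consists of $\rho$ columns of $\Gamma$. By Schur's formula,
\[
(\det S)^2\mu=\det\begin{bmatrix}S^{[2]}&\Gamma_2\\\Gamma_1^\top&0\end{bmatrix},
\]
and this is a nonzero polynomial. Therefore $2\delta-2\rho\ge0$.
\end{proof}

To use Lemma \ref{key}, we show that the diagonal of an admissible matrix has to carry all the coefficients of $p_1,\dots,p_n$, and that it carries the even and the odd ones separately.

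\begin{Prop}\label{count}
Let $S\in\FF[x,\la]^{s\times s}$ be $J$-admissible and of grade $\ell$ in $\la$, and set $r:=\lfloor(s+n)/2\rfloor$.
\begin{enumerate}[\rm(a)]
\item If at most $q$ different powers of $\la$ occur in the diagonal of $S$, then $n|J|\le rq$.
\item If $J=\{0,\dots,k\}$, then $n\lceil k/2\rceil\le r\lceil\ell/2\rceil$ and $n(\lfloor k/2\rfloor+1)\le r(\lfloor\ell/2\rfloor+1)$.
\end{enumerate}
\end{Prop}

\begin{proof}
Let $w$ be the diagonal of $S$, let $w_{ij}\in\FF[\la]^s$ be the value of $\partial w/\partial x_{ij}$ at $x=0$, and let a prime denote $d/d\la$. We apply Lemma \ref{key} with $\delta=n$. Setting $x=0$ does not increase the rank, so all the vectors $w_{ij}$ and $w_{ij}'$ lie in a subspace $\mathcal W\subseteq\FF(\la)^s$ of dimension at most $r$. The projection onto some $r$ coordinates is injective on $\mathcal W$. Consequently:
\begin{quote}
$(\ast)$\quad a family of vectors of $\mathcal W$ that are linearly independent over $\FF$, and whose entries are $\FF$-linear combinations of $q$ fixed powers of $\la$, has at most $rq$ members.
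\end{quote}

Let $j_0:=\min J$, fix $i$, and let $t$ be a new indeterminate. Consider the point $x(t)$ at which $p_i=0$ and $p_{i'}=t\la^{j_0}$ for all $i'\ne i$. The matrix $S(x(t),\la)$ is congruent modulo $t$ to $S(0,\la)$, whose rank is at most $s-n$. Expanding by columns, we see that its minors of order $s-1$ are divisible by $t^{n-1}$. So $\adj S(x(t),\la)=t^{n-1}B(t,\la)$, with $B$ polynomial and symmetric. Moreover, $\rank B\le1$, because $\det S(x(t),\la)=0$. Let $b_i\in\FF[\la]^s$ be the diagonal of $B(0,\la)$.

In Jacobi's formula the off-diagonal terms cancel in pairs, so that
\[
\frac{\partial\det S}{\partial x_{i'j}}=\operatorname{tr}\Big(\adj S\cdot\frac{\partial S}{\partial x_{i'j}}\Big)=\sum_{a=1}^s(\adj S)_{aa}\frac{\partial S_{aa}}{\partial x_{i'j}} .
\]
We evaluate this at $x(t)$ using \eqref{adm}, divide by $t^{n-1}$, and set $t=0$. The result is
\begin{equation}\label{dual}
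b_i^\top w_{i'j}=\begin{cases}c\,\la^{j+(n-1)j_0}&\text{if } i'=i,\\0&\text{if } i'\neq i.\end{cases}
\end{equation}
Hence the $n|J|$ vectors $w_{ij}$ are linearly independent over $\FF$, and (a) follows from $(\ast)$.

For (b) we have $j_0=0$, and we claim that $b_i'=0$. Let $f_1,\dots,f_s$ be the entries of $b_i$. Since $B(0,\la)$ is symmetric of rank at most one, each product $f_af_{a'}$ is a square. Its derivative vanishes, so $f_a'b_i=f_ab_i'$. Multiplying by $w_{i0}^\top$ and using \eqref{dual}, we get $cf_a'=f_a\,w_{i0}^\top b_i'$. Thus $f_a$ divides $f_a'$, which forces $f_a'=0$.

We may therefore differentiate \eqref{dual} treating $b_i$ as a constant. It follows that the $n\lceil k/2\rceil$ vectors $w_{ij}'$ with $j$ odd are linearly independent over $\FF$, and that so are the $n(\lfloor k/2\rfloor+1)$ vectors $w_{ij}+\la w_{ij}'$ with $j$ even. The first ones contain only even powers of $\la$ of degree at most $\ell-1$, and the second ones only even powers of degree at most $\ell$. Now (b) follows from $(\ast)$.
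\end{proof}

\begin{Cor}\label{bound}
If $S\in\FF[x,\la]^{s\times s}$ is $\{0,\dots,k\}$-admissible and has grade $\ell$ in $\la$, then $s\ge n+2\lceil ne/h\rceil$.
\end{Cor}

\begin{proof}
If $\ell$ is even, then $\lceil\ell/2\rceil=h$ and $\lceil k/2\rceil=h+e$. If $\ell$ is odd, then $\lfloor\ell/2\rfloor+1=h$ and $\lfloor k/2\rfloor+1=h+e$. In both cases Proposition \ref{count}-(b) gives $rh\ge n(h+e)$. So $r\ge n+\lceil ne/h\rceil$, and we conclude because $s\ge2r-n$.
\end{proof}

\section{Symmetric templates of the smallest size}\label{upper}

The bound in Corollary \ref{bound} is attained by taking the minimal basis $K$ of degree $h$ instead of $\ell$. This gives the answer to (Q1).

\begin{Teo}\label{main}
Let $\FF$ be a field of characteristic two, let $n\ge1$ and $k>\ell\ge1$, and let $e,h$ be as in \eqref{size}. For $n\times n$ matrix polynomials of grade $k$, the following statements hold.
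\begin{enumerate}[\rm(a)]
\item The smallest size of a symmetric template of grade $\ell$ over $\FF$ is $n+2\lceil ne/h\rceil$.
\item The smallest size of a symmetric block template of grade $\ell$ over $\FF$ is $n+2n\lceil e/h\rceil$.
\item There is a strong symmetric template of grade $\ell$ over $\FF$ if and only if $\ell=1$ and $k$ is odd.
\end{enumerate}
\end{Teo}

\begin{proof}
(a) The lower bound follows from Lemma \ref{diagonal} and Corollary \ref{bound}. For the construction, set $m:=\lceil ne/h\rceil$. Since $m\le ne\le mh$, there are integers $1\le\epsilon_1,\dots,\epsilon_m\le h$ with sum $ne$. Let $K$ and $N$ be dual minimal bases over $\FF$ such that $K$ has these row degrees and $N$ has $n$ rows of degree $e$. Lemma \ref{onto} applies for every $j\ge h-1$.

We claim that every symmetric $P(\la)$ of grade $\ell+2e$ is equal to $NMN^\top$ for some symmetric $M(\la)$ of grade $\ell$. Let $\xi_1,\dots,\xi_n$ be the canonical basis of $\FF^n$. By linearity, it is enough to consider three cases.
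\begin{itemize}
\item $P=\la^{2i}\xi_a\xi_a^\top$. Then $i\le\lfloor\ell/2\rfloor+e$, so $\la^i\xi_a=Nu$ with $\deg u\le\lfloor\ell/2\rfloor$. Take $M=uu^\top$.
\item $P=\la^{2i+1}\xi_a\xi_a^\top$. Then $i\le h-1+e$, so $\la^i\xi_a=Nv$ with $\deg v\le h-1$. Take $M=\la vv^\top$, whose degree is at most $2h-1\le\ell$.
\item $P=\la^j(\xi_a\xi_b^\top+\xi_b\xi_a^\top)$, with $a\neq b$. Write $j=i+i'$, with $0\le i\le\lfloor\ell/2\rfloor+e$ and $0\le i'\le h+e$. Then $\la^i\xi_a=Nu$ and $\la^{i'}\xi_b=Nv$, with $\deg u\le\lfloor\ell/2\rfloor$ and $\deg v\le h$. Take $M=uv^\top+vu^\top$.
\end{itemize}
Since $k\le\ell+2e$, these choices define a linear map $P\mapsto M_P$, with coefficients in $\FF$, such that $NM_PN^\top=P$ for all symmetric $P$ of grade $k$. By Theorem \ref{bmb}, $\left[\begin{smallmatrix}M_P&K^\top\\K&0\end{smallmatrix}\right]$ is a symmetric template of size $n+2m$.

(b) If $L_P$ is a block template and $p$ is a scalar polynomial, then $L_{pI_n}=S_p\otimes I_n$, where $S_p$ is symmetric and depends polynomially on $p$. The invariant polynomials of $S_p\otimes I_n$ are those of $S_p$, each repeated $n$ times. Hence $S_p$ is a symmetric template for scalar polynomials, and by (a) its size is at least $1+2\lceil e/h\rceil$.

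Conversely, let $m:=\lceil e/h\rceil$, so that $2mh+\ell\geq k$. With the convention that $P_j=0$ for $j>k$, set
\[
M_i:=\sum_{t=0}^{2h-1}\la^tP_{2ih+t}\quad(0\le i<m),\qquad M_m:=\sum_{t=0}^{\ell}\la^tP_{2mh+t}.
\]
Then $P=\sum_i\la^{2ih}M_i$, and Theorem \ref{bmb} shows that
\begin{equation}\label{blockdiag}
\begin{bmatrix}M_0\oplus\cdots\oplus M_m&K_m^\top(\la^h)\otimes I_n\\K_m(\la^h)\otimes I_n&0\end{bmatrix}
\end{equation}
is a symmetric block template of size $(2m+1)n$.

(c) By Lemma \ref{diagonal} and (a), a strong template satisfies
\[
\frac{n(k-\ell)}{\ell}=s-n\ge\frac{2ne}{h}\ge\frac{n(k-\ell)}{h}\ge\frac{n(k-\ell)}{\ell}.
\]
So $h=\ell$ and $2e=k-\ell$, which means that $\ell=1$ and $k$ is odd. In that case \eqref{blockdiag} is a well-known symmetric companion pencil \cite{DPVstruct}, and it is strong by Theorem \ref{bmb}.
\end{proof}

\begin{Exa}
In characteristic two, a symmetric template of grade $2$ for sextics has size at least $5n$, whereas \eqref{sextic} has size $3n$. In general, the smallest size for $\ell=2$ is $(k-1)n$ if $k$ is even and $kn$ if $k$ is odd. In the second case, a quadratification saves nothing with respect to a linearization.
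\end{Exa}

\section{Structured companion $\ell$-ifications over subrings of $\CC$}\label{secrings}

We now work with complex matrix polynomials of grade $k=(2d+1)\ell$, so that $e=d\ell$. Let $R$ be a subring of $\CC$ containing $1$, and closed under conjugation if $\star=*$. For a scalar $\theta$, the symbol $\theta^\star$ stands for $\theta$ if $\star=\top$, and for $\overline\theta$ if $\star=*$.

Following \cite[Def.~2.3]{DHP}, a \emph{structured generalized companion $\ell$-ification} is a matrix polynomial $L_P(\la)$ of grade $\ell$ whose coefficients consist of $\frac k\ell\times\frac k\ell$ blocks that are polynomials in $P_0,\dots,P_k$. It must be a strong $\ell$-ification of every complex $n\times n$ polynomial $P(\la)$ of grade $k$, and it must have the given structure whenever $P(\la)$ has it.

\begin{Def}\label{overR}
We say that $L_P(\la)$ is \emph{defined over $R$} if these polynomials have coefficients in $R$ and there is a unit $c$ of $R$ such that $\det L_P(\la)=c\det P(\la)$ for all $P(\la)$.
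\end{Def}

The condition on $c$ prevents us from hiding a denominator, for instance by multiplying \eqref{sextic} by $2$.

\begin{Teo}\label{rings}
Let $n\ge2$, $\ell\ge2$, and $k=(2d+1)\ell$ with $d\ge1$.
\begin{enumerate}[\rm(a)]
\item For each of the $\star$-symmetric, $\star$-skew-symmetric, $\star$-even, and $\star$-odd structures, there is a structured generalized companion $\ell$-ification defined over $R$ if and only if $\theta+\theta^\star=1$ for some $\theta\in R$.
\item For the $\star$-palindromic and $\star$-anti-palindromic structures, there is one defined over $\ZZ$.
\end{enumerate}
\end{Teo}

The new part of Theorem \ref{rings} is the necessity in (a). Part (b) is implicit in \cite[Sec.~4.1]{DHP}, and the sufficiency in (a) is a weighted version of the symmetrization in \cite[Th.~4.6]{DHP}.

\begin{proof}
\emph{Constructions.} Let $K:=K_d(\la^\ell)\otimes I_n$ and $\Lambda:=\Lambda_d(\la^\ell)\otimes I_n$, with grades $\ell$ and $d\ell$. Let $M=[M_{ab}]_{a,b=0}^d$ have grade $\ell$ and $n\times n$ blocks. By Theorem \ref{bmb},
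\begin{equation}\label{Lstruct}
L=\begin{bmatrix}M&\sigma K^\dagger\\K&0\end{bmatrix}
\end{equation}
is a strong $\ell$-ification of $\Lambda^\dagger M\Lambda$, and $L^\dagger=\sigma L$ whenever $M^\dagger=\sigma M$. Both $K$ and $K^\dagger$ contain a triangular submatrix of order $dn$ with $\pm1$ on the diagonal. Block elimination with these submatrices gives $\det L=\pm\det(\Lambda^\dagger M\Lambda)$, with a sign that does not depend on $M$. In what follows, the blocks of $M$ that are not specified are zero.

In cases (i) and (ii) of \eqref{dagger}, set $\tau:=1$ and $\tau:=(-1)^\ell$, respectively. Then $\Lambda^\dagger M\Lambda=\sum_{a,b}\tau^a\la^{(a+b)\ell}M_{ab}$. We write
\[
P=\sum_{a=0}^d\la^{2a\ell}A_a+\sum_{a=0}^{d-1}\la^{(2a+1)\ell}B_a,\qquad
A_a:=\sum_{t=0}^{\ell}\la^tP_{2a\ell+t},\quad B_a:=\sum_{t=1}^{\ell-1}\la^tP_{(2a+1)\ell+t},
\]
and, given $\theta$ with $\theta+\theta^\star=1$, we take
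\begin{equation}\label{theta}
M_{aa}:=\tau^aA_a,\qquad M_{a,a+1}:=\tau^a\theta B_a,\qquad M_{a+1,a}:=\tau^{a+1}\theta^\star B_a .
\end{equation}
Then $\Lambda^\dagger M\Lambda=P$. If $P^\dagger=\sigma P$, then $A_a^\dagger=\sigma A_a$ and $B_a^\dagger=\sigma\tau B_a$, so $M^\dagger=\sigma M$.

In case (iii) we have $\Lambda^\dagger M\Lambda=\sum_{a,b}\la^{(d-a+b)\ell}M_{ab}$. For $0\le i\le2d$, let $C_i:=\sum_t\la^tP_{i\ell+t}$, taken with grade $\ell$, where $t$ runs over $0,\dots,\ell-1$ if $i<d$, over $0,\dots,\ell$ if $i=d$, and over $1,\dots,\ell$ if $i>d$. Then $P=\sum_i\la^{i\ell}C_i$, and $P^\dagger=\sigma P$ implies $C_i^\dagger=\sigma C_{2d-i}$. So it suffices to take $M_{0b}:=C_{d+b}$ and $M_{b0}:=C_{d-b}$ for $0\le b\le d$.

\emph{Necessity in \textup{(a)}.} Let $L_P=\sum_i\la^iL_i$ be defined over $R$. Replacing each $P_j$ by a commuting indeterminate $x_j$, we get a matrix $S=\sum_i\la^iS_i(x)$ of size $2d+1$ over $R[x,\la]$. Let $p:=\sum_jx_j\la^j$. The choice $P=pI_n$ gives $(\det S)^n=cp^n$. Hence $\det S=c_1p$, where $c_1\in R$ and $c_1^n=c$, so that $c_1$ is a unit.

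The structure is expressed by conditions of the form $P_j^\star=\varepsilon_jP_j$ and $L_i^\star=\varepsilon_iL_i$, for certain signs $\varepsilon_j$. Let $\varepsilon x:=(\varepsilon_0x_0,\dots,\varepsilon_kx_k)$, and let $S_i^\star$ be the transpose of $S_i$ with $\star$ applied to the coefficients of its entries. We claim the polynomial identity
\begin{equation}\label{formal}
S_i^\star(\varepsilon x)=\varepsilon_iS_i(x).
\end{equation}
If $\star=*$, take $P_j=x_jI_n$, with $x_j\in\CC$ and $\overline{x_j}=\varepsilon_jx_j$. This gives \eqref{formal} on a Zariski dense set. If $\star=\top$, let $\Omega:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and take $P_j=X_j\oplus0_{n-2}$, where $X_j=y_jI_2$ if $\varepsilon_j=1$ and $X_j=y_j\Omega$ if $\varepsilon_j=-1$, with $y_j\in\CC$ arbitrary. The matrices $X_j$ commute and satisfy $X_j^\top=\varepsilon_jX_j$. So the leading $2\times2$ parts of the blocks of $L_i$ give $(S_i)_{ba}(\varepsilon X)=\varepsilon_i(S_i)_{ab}(X)$ for all $a,b$. Applying both sides to an eigenvector of $\Omega$, we obtain \eqref{formal} at every point of $\CC^{k+1}$.

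Assume that $\theta+\theta^\star=1$ has no solution in $R$. Then the elements $\theta+\theta^\star$ generate a proper ideal. Indeed, suppose that $1=\sum_ia_it_i$, with $a_i\in R$ and $t_i=\theta_i+\theta_i^\star$. Multiplying this equality by its image under $\star$, we would get $1=\theta+\theta^\star$ for
\[
\theta=\sum_ia_ia_i^\star t_i\theta_i+\sum_{i<j}a_ia_j^\star t_it_j .
\]
So there is a maximal ideal $\mathfrak m$ containing all the elements $\theta+\theta^\star$. The field $R/\mathfrak m$ has characteristic two, and $\theta^\star\equiv\theta\pmod{\mathfrak m}$ for all $\theta\in R$. By \eqref{formal}, the reduction of $S$ modulo $\mathfrak m$ is symmetric. Its determinant is $c_1p$, with $c_1\not\equiv0$, so it satisfies \eqref{adm} with $n=1$ and $J=\{0,\dots,k\}$. Corollary \ref{bound} now gives $2d+1\ge1+2\lceil d\ell/h\rceil$, which is false because $h<\ell$.
\end{proof}

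\begin{Exa}
Let $n,\ell,k$ be as in Theorem \ref{rings}. No $\top$-symmetric generalized companion $\ell$-ification is defined over $\ZZ$, or even over the ring of all algebraic integers. No Hermitian one is defined over $\ZZ[\sqrt{-1}]$, where $\theta+\overline\theta$ is always even. On the other hand, $\theta=(1+\sqrt{-3})/2$ gives Hermitian ones over the Eisenstein integers. For sextics, it is enough to replace the two halves in \eqref{sextic} by $\theta$ and $\overline\theta$.
\end{Exa}

One may also give up the block form and work with the individual entries. For $\star=\top$, an \emph{entrywise formula over $R$} is a matrix polynomial $L_P(\la)$ of grade $\ell$ and size $nk/\ell$ whose entries are polynomials over $R$ in $\la$ and in the entries of $P_0,\dots,P_k$. We require that, for every structured complex $P(\la)$, it is a structured strong $\ell$-ification and $\det L_P=c\det P$, where $c$ is a fixed unit of $R$. This helps in exactly two of the cases excluded by Theorem \ref{rings}.

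\begin{Prop}\label{entrywise}
Let $n\ge1$, $\ell\ge2$, and $k=(2d+1)\ell$ with $d\ge1$, and assume that $\frac12\notin R$. An entrywise formula over $R$ exists for the $\top$-skew-symmetric structure. It exists for the $\top$-even structure if and only if $\ell=2$. It does not exist for the $\top$-symmetric and $\top$-odd structures.
\end{Prop}

\begin{proof}
If $P$ is $\top$-skew-symmetric, or if it is $\top$-even and $\ell=2$, then $B_a$ in \eqref{theta} has zero diagonal. Hence $B_a=Y_a+\sigma\tau Y_a^\dagger$, where $Y_a$ is the strictly upper triangular part of $B_a$. We obtain the formula by replacing the off-diagonal blocks in \eqref{theta} by $M_{a,a+1}:=\tau^aY_a$ and $M_{a+1,a}:=\sigma\tau^aY_a^\dagger$.

For the negative statements, let $J$ consist of all, the odd, or the even integers in $\{0,\dots,k\}$, according to whether the structure is symmetric, odd, or even. Then $\diag(p_1,\dots,p_n)$ is structured. Its image under the formula, reduced modulo a maximal ideal containing $2$, is a $J$-admissible matrix. In the odd and even cases, its diagonal contains only odd and only even powers of $\la$, respectively. We apply Proposition \ref{count} with $r=(d+1)n$. In the symmetric and odd cases it gives $d\ell+\lceil\ell/2\rceil\le(d+1)\lceil\ell/2\rceil$, so that $\ell=1$. In the even case it gives $d\ell+\lfloor\ell/2\rfloor+1\le(d+1)(\lfloor\ell/2\rfloor+1)$, so that $\ell\le2$.
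\end{proof}

\section{Individual symmetric polynomials over perfect fields}\label{secpoint}

In this section we answer (Q3). Again, $k=(2d+1)\ell$ and $e=d\ell$. The idea is to let the minimal bases depend on the square roots of the diagonal coefficients of $P(\la)$. The following lemma, which holds in any characteristic, provides the bases that we need. We write $V_j:=\FF_j[\la]^n$ and $m:=dn$, so that $ne=m\ell$.

\begin{Lem}\label{adapted}
Let $|\FF|>\ell\ge2$ and $d\ge1$. Let $a,b\ge0$ satisfy $a+b=\ell-1$, and let $\alpha\in V_{e+a}$ and $\beta\in V_{e+b}$. Then there are dual minimal bases $K$ and $N$, with $m$ rows of degree $\ell$ and $n$ rows of degree $e$, respectively, such that $\alpha=Nu$ and $\beta=Nv$ for some polynomial vectors $u,v$ with $\deg u\le a$ and $\deg v\le b$.
\end{Lem}

\begin{proof}
Let $W\subseteq V_{e+\ell-2}$ be spanned by the vectors $\la^t\alpha$, for $0\le t\le\ell-2-a$, and $\la^t\beta$, for $0\le t\le\ell-2-b$. Then $q:=\dim W\le\ell-1$. To each linear map $\Phi:V_{e+\ell-2}\to\FF^m$ we associate the map
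\[
H_\Phi:V_{e-1}\to\FF^{m\ell},\qquad z\mapsto\big(\Phi(\la^tz)\big)_{t=0}^{\ell-1},
\]
between two spaces of the same dimension.

\emph{Step 1: there is a map $\Phi$ that vanishes on $W$ and such that $H_\Phi$ is bijective.} Choose a basis $w_1,\dots,w_q$ of $W$ whose terms of lowest order, of degrees $j_1,\dots,j_q$, are linearly independent. Since $q<\ell$, some $\rho\in\{0,\dots,\ell-1\}$ is not congruent modulo $\ell$ to any $j_i$. Denote by $z_j\in\FF^n$ the coefficient of $\la^j$ in $z$, and set
\[
\Phi_0(z):=\big(z_{\rho+(i-1)\ell}+z_{\rho+i\ell}\big)_{i=1}^d\in\FF^m .
\]
This map annihilates the lowest-order terms of $w_1,\dots,w_q$. Moreover, $H_{\Phi_0}$ is injective. To see this, let $z\in V_{e-1}$ and $0\le t<\ell$ satisfy $\Phi_0(\la^tz)=0$. Then the coefficients $z_{\rho-t+i\ell}$, for $i=0,\dots,d$, are equal up to sign. The first or the last index lies outside $\{0,\dots,e-1\}$, so they all vanish. As $t$ varies, this covers all the coefficients of $z$.

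Let $y$ be an indeterminate, and let $B(y)$ be the matrix whose columns are the coefficient vectors of $y^{-j_i}w_i(y\la)$. It is polynomial in $y$, the matrix $B(0)$ has a left inverse $C$, and $\Phi_0B(0)=0$. The map
\[
\Phi_y:=\Phi_0\Big(I-B(y)\big(CB(y)\big)^{-1}C\Big)
\]
is defined over $\FF(y)$, annihilates $B(y)$, and is regular and equal to $\Phi_0$ at $y=0$. So $H_{\Phi_y}$ is bijective. Hence the map $\Psi(z):=\Phi_y(z(y\la))$ vanishes on $W$, and $H_\Psi$ is bijective over $\FF(y)$. It follows that $\det H_\Phi$ is a nonzero polynomial on the $\FF$-space of the maps $\Phi$ that vanish on $W$. Take coordinates on this space separately for each of the $m$ components of $\Phi$. Each coordinate occurs in at most $\ell$ rows of $H_\Phi$, so the determinant has degree at most $\ell$ in each of them. Since $|\FF|>\ell$, it is nonzero at some point over $\FF$.

\emph{Step 2: construction of the bases.} With $\Phi$ as in Step 1, define
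\[
Z_j:=\{z\in V_{e+j}:\ \Phi(\la^tz)=0\ \text{ for } 0\le t\le\ell-2-j\},\qquad-1\le j\le\ell-1 .
\]
Then $\alpha\in Z_a$, $\beta\in Z_b$, and $Z_{\ell-1}=V_{e+\ell-1}$. The $m(\ell-1-j)$ equations that define $Z_j$ are independent, because they are already independent on $V_{e-1}$. Therefore $\dim Z_j=(j+1)(n+m)$. For $0\le j\le\ell-2$, the definition gives
\[
Z_j+\la Z_j\subseteq Z_{j+1}\qquad\text{and}\qquad Z_j\cap\la Z_j\subseteq\la Z_{j-1},
\]
and a dimension count shows that $Z_{j+1}=Z_j+\la Z_j$. Let the columns of $N$ be a basis of $Z_0$. By induction, $Z_j=N\,\FF_j[\la]^{n+m}$ for $0\le j\le\ell-1$, which provides $u$ and $v$.

For $j=\ell-1$ we get that $N$ maps $\FF_{\ell-1}[\la]^{n+m}$ bijectively onto $V_{e+\ell-1}$. Since the image contains $\FF^n$, the matrix $N(\la_0)$ has full row rank for all $\la_0\in\overline\FF$. Since it contains $\la^{e+\ell-1}\FF^n$, the coefficient of $\la^e$ in $N$ has full row rank. So $N$ is a minimal basis with all row degrees equal to $e$. By injectivity, the $m$ rows of a dual minimal basis $K$ have degree at least $\ell$. These degrees add up to $ne=m\ell$, so they are all equal to $\ell$.
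\end{proof}

\begin{Teo}\label{pointwise}
Let $\ell\ge2$ and $k=(2d+1)\ell$ with $d\ge1$, and let $\FF$ be a perfect field of characteristic two with more than $\ell$ elements. Then every symmetric $n\times n$ matrix polynomial $P(\la)$ of grade $k$ over $\FF$, regular or singular, has a symmetric strong $\ell$-ification of size $(2d+1)n$ over $\FF$, whose minimal indices are those of $P(\la)$ increased by $d\ell$.
\end{Teo}

\begin{proof}
Let $a:=\lfloor\ell/2\rfloor$ and $b:=\lfloor(\ell-1)/2\rfloor$. Since $\FF$ is perfect, the $i$th diagonal entry of $P(\la)$ can be written as $\alpha_i^2+\la\beta_i^2$, with $\alpha=(\alpha_i)\in V_{e+a}$ and $\beta=(\beta_i)\in V_{e+b}$. Then $P-\alpha\alpha^\top-\la\beta\beta^\top$ is symmetric with zero diagonal, so it is equal to $Y+Y^\top$ for some $Y$ of grade $k=\ell+2e$. Let $K,N,u,v$ be given by Lemma \ref{adapted}. Applying Lemma \ref{onto} first to the columns and then to the rows, we find $X$ of grade $\ell$ with $NXN^\top=Y$. The matrix polynomial
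\[
M:=uu^\top+\la vv^\top+X+X^\top
\]
is symmetric, has grade $\ell$, and satisfies $NMN^\top=P$. By Theorem \ref{bmb}, $\left[\begin{smallmatrix}M&K^\top\\K&0\end{smallmatrix}\right]$ has the required properties.
\end{proof}

\begin{Rem}\label{finite}
Over a finite field every map is given by polynomials. So, if $\FF$ is finite of characteristic two and $|\FF|>\ell$, interpolating the $\ell$-ifications in Theorem \ref{pointwise} gives a symmetric polynomial formula that is a strong $\ell$-ification of every symmetric $P(\la)$ over $\FF$. By Theorem \ref{main}, this formula fails over $\overline\FF$. Thus $\overline\FF$ cannot be replaced by $\FF$ in Definition \ref{template}.
\end{Rem}

\section{Conclusions}\label{concl}

We have shown that the division by two in the structured companion $\ell$-ifications of \cite{DHP} is not an artifact of their construction. In characteristic two we have found the exact smallest size of a symmetric template, for all $n$ and all $k>\ell$, and we have proved that strong ones exist only for pencils and odd $k$. For $n\ge2$ and $1<\ell<k=(2d+1)\ell$, we have characterized, for each of the classical structures, the subrings of $\CC$ over which a structured generalized companion $\ell$-ification can be defined. We have also seen that, for these grades and over perfect fields with more than $\ell$ elements, the obstruction affects the formulas and not the individual polynomials.

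Two problems remain open: (1) to decide whether Theorem \ref{pointwise} holds over imperfect fields, which would give, in particular, a symmetric formula that is rational in the coefficients and valid for generic polynomials; and (2) to extend Theorem \ref{rings} to the structures associated with an arbitrary coninvolutory M\"obius transformation \cite{DHP,DPVstruct}.

\end{document}
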